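\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{A Leave-One-Out Proof of the Generalization Bound\\
for In-Context Score Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

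\begin{document}
\maketitle

\begin{abstract}
A transformer trained by denoising score matching on many distributions can
estimate the score of a new distribution from $n$ context samples. Xu, Shen,
Lu, Liao and Lai bounded the excess risk of this procedure by a statistical
term plus a term of order $n^{-2/(d+6)}$, where $d$ is the intrinsic dimension
of the data. We give a short, self-contained proof of their theorem. The main
step is to put the clean query back into the context. The kernel denoiser then
becomes an exact Bayes estimator, and the cost of removing the query again is
controlled by a single softmax weight. The rest of the proof consists of four
explicit attention heads and one application of Hoeffding's lemma on a grid.
The argument also applies with one head per block instead of $n$, and for that
smaller class the statistical term improves by a factor $\sqrt n$.
\end{abstract}

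\section{Introduction}

Diffusion models generate samples by following the score of a Gaussian
smoothing of the target distribution \cite{song}. In the in-context version of
the problem, a single network must supply this score for a whole family of
targets, each described to it by $n$ samples. Xu, Shen, Lu, Liao and Lai
\cite{xu} formulated this as an operator learning problem. Their Theorem~1
bounds the excess risk of empirical risk minimization over a class of
five-block transformers.

Their proof has three parts. A transformer is built, using an interaction
lemma from \cite{shen}, to compute a Nadaraya--Watson estimator. This estimator
is compared with the true score by controlling its numerator and denominator at
a fixed query and then integrating a ratio of kernel moments. Finally, the
sampling error is bounded by truncating the loss and applying symmetrization
and Dudley's integral at three levels of sampling.

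In this work we prove the same theorem, for the same network class and the same
estimator, by a more direct route. Our contributions are the following.
\begin{itemize}
\item We bound the finite-context error by a leave-one-out comparison
(Lemma~\ref{lem:loo}). It holds against every denoiser at once. It therefore
needs no formula for the true score, no score-matching orthogonality identity,
and no concentration of a random denominator.
\item We realize the kernel estimator with four heads per output coordinate
and no feed-forward computation (Lemma~\ref{lem:real}). The construction in
\cite{xu} uses $4n+1$ heads and an external lemma.
\item We bound the statistical error with one maximal inequality over
independent tasks (Lemma~\ref{lem:stat}). This step needs no truncation,
symmetrization, chaining or intermediate loss functions.
\end{itemize}
Beyond elementary probability, the only result used without proof is
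Hoeffding's lemma.

\subsection{Related work}
The closest work is \cite{xu}. From it we take the model, the choice of the
kernel estimator as comparator, the layout of the network that computes it, the
identity \eqref{eq:residual}, the use of a parameter grid, and the idea of
partitioning the support at the scale of the noise. Exact kernel regression by
attention appears in \cite{shen}, and the selection of tokens by sinusoidal
positions and a ReLU appears in \cite{havrilla}. Other constructions that
implement denoising steps by attention are given in \cite{smart,rosu,adibi}.
Fu et al.\ \cite{fu} prove guarantees for in-context generation with a
different architecture, assuming smoothly parameterized tasks with positive
densities.

The probabilistic ingredients also have precedents. Hiding a distinguished
sample at a uniform index, so that normalized likelihoods become the posterior
of that index, is familiar from particle Markov chain Monte Carlo
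\cite{andrieu} and contrastive learning \cite{oord}. The kernel average over a
batch containing the clean sample is the stable target field of \cite{stf}; it
is used there and in \cite{yang} to reduce the variance of training targets.
Here it serves to bound the risk of the average that omits the clean sample.
Our Gaussian estimate within a cell is analogous to the bounded-support
$\chi^2$ estimate of \cite{goldfeld}, and reciprocal cell counts are standard
in the analysis of partitioning estimates \cite{gyorfi}. On the statistical
side, whole tasks are treated as the independent observations in \cite{li},
and covering a parametric class through an integrable Lipschitz constant is
classical \cite[Example~19.7]{vdv}.

\paragraph{Organization.}
Sections~\ref{sec:setup} and~\ref{sec:method} recall the learning problem and
the training objective. Section~\ref{sec:thm} defines the network class, states
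the theorem and outlines its proof. Section~\ref{sec:conclusion} concludes.
Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Setup}\label{sec:setup}

\subsection{Background on Diffusion Models}
Fix a cutoff $\delta\in(0,1)$ and schedules $\alpha,\sigma$. A clean point
$\bx\in\R^D$ is observed through the noisy query
\begin{equation}\label{eq:query}
\by=\alpha(t)\bx+\sigma(t)\eps,\qquad
t\sim\mathrm U[\delta,1],\quad \eps\sim\mathcal N(0,I_D),
\end{equation}
where $t$ and $\eps$ are independent of each other and of all clean data.
Denoising score matching fits a function of $(\by,t)$ to the target
$-\eps/\sigma(t)$. Throughout, $\|\cdot\|$ is the Euclidean norm.

\subsection{In-Context Score Function Learning}
A task is a probability measure $\rho$ on $\R^D$, drawn from a
meta-distribution $\mu$. A score operator $T$ assigns to each task a measurable
function $T(\rho):\R^D\times[\delta,1]\to\R^D$. Its population loss is
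\[
\mL(T)=\E\left\|T(\rho)(\by,t)+\frac{\eps}{\sigma(t)}\right\|^2,
\qquad \rho\sim\mu,\quad \bx\sim\rho .
\]
We write $T^*$ for the minimizer, which is the true score operator.

\section{Methodology}\label{sec:method}

\paragraph{Finite-context loss.}
An episode of the task $\rho$ consists of independent draws
$\bx^{(1)},\dots,\bx^{(n)},\bx$ from $\rho$. The first $n$ form the prompt, and
the last is perturbed as in \eqref{eq:query}. The learner sees
$\bs=(\bx^{(1)},\dots,\bx^{(n)},\by,t)$ and returns
\[
T_\theta(\bs)=\frac{\alpha(t)G_\theta(\bs)-\by}{\sigma(t)^2},
\]
where $G_\theta$, $\theta\in\Theta$, is a transformer specified in
Section~\ref{sec:class}. By \eqref{eq:query}, the pointwise loss is
\begin{equation}\label{eq:residual}
f_\theta:=\left\|T_\theta(\bs)+\frac{\eps}{\sigma(t)}\right\|^2
=\frac{\alpha(t)^2}{\sigma(t)^4}\,\|G_\theta(\bs)-\bx\|^2 .
\end{equation}
We set $\mL_n(T_\theta)=\E f_\theta$, the expectation including $\rho\sim\mu$.

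\paragraph{Empirical loss.}
The training set $\fS$ is made of $K$ independent groups. Each group is
generated by drawing a task from $\mu$, then $J$ episodes of that task, then
$N_T$ pairs $(t,\eps)$ for each episode. The empirical loss
$\mL_\fS(T_\theta)$ is the average of $f_\theta$ over these $KJN_T$ examples.
We let $\theta^*=\theta^*(\fS)$ be a measurable minimizer of it over $\Theta$.

\section{Theoretical results}\label{sec:thm}

\subsection{From Kernel Regression to Transformers}\label{sec:class}
Let the tasks be supported on a set $\mM\subset[-b,b]^D$, and let
$R\ge b\ge1$. We compare the trained network with the Nadaraya--Watson denoiser
\begin{equation}\label{eq:nw}
\mK(\bs)=
\frac{\sum_{i=1}^n\bx^{(i)}\exp\bigl(-\|\by-\alpha(t)\bx^{(i)}\|^2/(2\sigma(t)^2)\bigr)}
     {\sum_{i=1}^n\exp\bigl(-\|\by-\alpha(t)\bx^{(i)}\|^2/(2\sigma(t)^2)\bigr)} .
\end{equation}

\paragraph{Scalar transformer networks.}
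We recall the architecture of \cite{xu}. There are $\ell=n+1$ tokens, carrying
$\bx^{(1)},\dots,\bx^{(n)}$ and $\bx^{(\ell)}:=\by$. Each has dimension
$w=2D+6$. We name the coordinates of a token, in order,
\[
h=(\bx,\ a,\ \bz,\ r,\ r',\ \mI,\ u)\in
\R^D\times\R\times\R^D\times\R\times\R\times\R^2\times\R .
\]
Token $q$ starts as $E\bx^{(q)}+(\mathbf 0,\mI_q,1)$, where
$E\in\R^{w\times D}$ and
$\mI_q=(\cos\frac{q\pi}{2\ell},\sin\frac{q\pi}{2\ell})$. Five blocks follow.
Each first applies at most $m$ attention heads,
\[
h_q\leftarrow h_q+\sum_{\text{heads}}\ \sum_{k=1}^{\ell}
\phi\bigl((\langle\sQ h_q,\sK h_{k'}\rangle)_{k'\le\ell}\bigr)_k\,\sV h_k ,
\]
and then applies $h_q\leftarrow h_q+\mathrm{FFN}(h_q)$, where FFN is a ReLU
network with six affine layers of width $w$. In blocks 1--4, $\phi$ is the
entrywise ReLU. In block 5 it is the softmax over the prompt tokens $k\le n$.
The output is a linear functional of token $\ell$.

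Each attention matrix has the form
$A^{(0)}+\alpha(t)A^{(\alpha)}+\sigma(t)^{-1}A^{(\sigma)}$. The base matrix
$A^{(0)}$ is trainable, as are the embedding, the FFNs and the output
functional. The templates $A^{(\alpha)},A^{(\sigma)}$ are fixed in \cite{xu} to
be those of the construction in its Appendix~B.1. Explicitly, all templates
vanish except the following:
\begin{itemize}
\item in each head of block 2, $\sV^{(\alpha)}h$ has $-\bx$ in slot $\bz$ and
zero elsewhere;
\item in each head of block 4, $\sQ^{(\sigma)}=-\sK^{(\sigma)}=\Pi/\sqrt2$,
where $\Pi$ is the coordinate projection onto slot $\bz$.
\end{itemize}
A head with zero base matrices outputs zero. We may therefore regard every
block as having exactly $m$ heads.

\paragraph{Vector-valued transformer class.}
The network $G_\theta$ consists of $D$ scalar networks, one for each output
coordinate. The total number of trainable coefficients is
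\[
P=D\bigl[w(D+1)+5\bigl(3mw^2+6(w^2+w)\bigr)\bigr]=O(mD^3).
\]
The set $\Theta$ consists of those $\theta\in[-\kappa,\kappa]^P$ for which
$\|G_\theta(\bs)\|_\infty\le R$ on $\mM^n\times\R^D\times[\delta,1]$. The class
in \cite[Theorem~1]{xu} is the case $m=n$.

Write $s_0=\sigma(\delta)$. The lemmas and the proposition below are stated
under Assumptions~\ref{ass:task} and~\ref{ass:noise} and the conditions
\begin{equation}\label{eq:standing}
n\ge2,\qquad 1\le m\le n,\qquad s_0\ge n^{-1/2},\qquad \kappa\ge 6bDn^2 .
\end{equation}

\begin{lemma}[Transformer realization]\label{lem:real}
There is $\hat\theta\in\Theta$ such that, for all prompts in $\mM^n$ and all
$t\in[\delta,1]$,
\[
G_{\hat\theta}(\bs)\in[-b,b]^D\quad\text{for every }\by,\qquad\quad
G_{\hat\theta}(\bs)=\mK(\bs)\quad\text{if }\|\by\|\le2b\sqrt{Dn}.
\]
\end{lemma}
The proof is in Appendix~\ref{sec:pf-real}.

\subsection{Generalization Error Analysis}

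\begin{assumption}[Support of the tasks]\label{ass:task}
All tasks are supported on a compact set $\mM\subset[-b,b]^D$ which, for each
$0<\eta\le1$, can be covered by at most $A_\mM\eta^{-d}$ Euclidean balls of
radius $\eta$.
\end{assumption}

\begin{assumption}[Diffusion schedule]\label{ass:noise}
The schedules are measurable, with $0\le\alpha(t)\le1$ and
$0<s_0\le\sigma(t)\le1$ on $[\delta,1]$.
\end{assumption}

Both follow from the assumptions of \cite{xu}, where $\mM$ is a compact
$d$-dimensional manifold and $A_\mM$ is its covering constant. By
\eqref{eq:residual}, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:B}
0\le f_\theta\le B:=D(R+b)^2s_0^{-4}.
\end{equation}

\begin{theorem}[Generalization error]\label{thm:main}
Let Assumptions~\ref{ass:task} and~\ref{ass:noise} hold. Let $n\ge2$,
$1\le m\le n$, $\sigma(\delta)=n^{-1/(d+6)}$ and
\[
6bDn^2\le\kappa\le c\,D^8n^{\frac{2d+20}{d+6}}b^8R^4,
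\]
where $c\ge6$ is any absolute constant. Then, for all $K,J,N_T\ge1$,
\begin{equation}\label{eq:main}
\E_\fS\bigl[\mL_n(T_{\theta^*})-\mL(T^*)\bigr]
\le C_1D^{5/2}m^{1/2}n^{\frac4{d+6}}\sqrt{\frac{\log(nDK)}K}
+C_2Dn^{-\frac2{d+6}},
\end{equation}
where $C_1$ depends only on $b,R$, and $C_2=(8e\,2^dA_\mM+4)b^2$.
\end{theorem}

We note two consequences.
\begin{enumerate}
\item The theorem contains \cite[Theorem~1]{xu}. For $m=n$, the first term of
\eqref{eq:main} is at most
\[
C_1D^{5/2}n^{\frac12+\frac4{d+6}}\sqrt{\log(n^2DKJN_T)}
\left(\frac1{\sqrt K}+\frac1{\sqrt{KJ}}+\frac1{\sqrt{KJN_T}}\right),
\]
which is the first term there. The second terms have the same form, and the
weight budget of \cite{xu} is the upper end of our range for $\kappa$.
\item The number of heads need not grow with the context. Taking $m=1$ keeps
the finite-context term and removes the factor $n^{1/2}$ from the statistical
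term.
\end{enumerate}

\subsection{Proof Outline}
The parameter $\hat\theta$ of Lemma~\ref{lem:real} does not depend on $\fS$, so
$\E_\fS\mL_\fS(T_{\theta^*})\le\E_\fS\mL_\fS(T_{\hat\theta})
=\mL_n(T_{\hat\theta})$. Hence
\begin{equation}\label{eq:decomp}
\E_\fS\bigl[\mL_n(T_{\theta^*})-\mL(T^*)\bigr]\le
\underbrace{\E_\fS\bigl[\mL_n(T_{\theta^*})-\mL_\fS(T_{\theta^*})\bigr]}_{\text{statistical error}}
+\underbrace{\mL_n(T_{\hat\theta})-\mL(T^*)}_{\text{approximation error}} .
\end{equation}

\paragraph{Approximation error.}
Suppose an observer is shown $\by$ and all $n+1$ clean points of an episode, in
random order. The observer's Bayes estimate of $\bx$ is \eqref{eq:nw} with
$n+1$ points, and it is at least as accurate as any function of $\by$ alone. It
differs from $\mK$ only through the weight placed on $\bx$. That weight is
small on average, because $\bx$ competes with all the sample points within
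distance $s_0$ of it. This gives the following bound, proved in
Appendix~\ref{sec:pf-approx}.

\begin{proposition}[Approximation error]\label{prop:approx}
With $C_2$ as in Theorem~\ref{thm:main},
\[
\mL_n(T_{\hat\theta})-\mL(T^*)\le\frac{C_2D}{n\,s_0^{d+4}} .
\]
\end{proposition}

\paragraph{Statistical error.}
For fixed $\theta$, the empirical loss is an average of $K$ independent
variables in $[0,B]$, one for each task. Discretizing $\Theta$ gives the next
bound, proved in Appendix~\ref{sec:pf-stat}.

\begin{lemma}[Statistical error]\label{lem:stat}
For an absolute constant $C$,
\[
\E_\fS\bigl[\mL_n(T_{\theta^*})-\mL_\fS(T_{\theta^*})\bigr]
\le CB\sqrt{\frac{P\log(\kappa K)}K}.
\]
\end{lemma}

Appendix~\ref{sec:pf-main} substitutes these two bounds into
\eqref{eq:decomp}.

\section{Conclusion}\label{sec:conclusion}
The generalization bound of \cite{xu} follows from a leave-one-out comparison,
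an explicit network with four heads per coordinate, and a maximal inequality
over tasks. The geometry of the data enters only through the number of cells
needed to partition the support at the smallest noise level. As in \cite{xu},
the result concerns an exact empirical minimizer and test tasks drawn from the
training meta-distribution. We make no claim that the rates are optimal.

\appendix

\section{Notation Table}
\begin{center}
\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$D$, $d$, $A_\mM$ & ambient dimension, intrinsic dimension, covering constant\\
$n$, $K$, $J$, $N_T$ & prompt size, tasks, episodes per task, noise draws per episode\\
$\ell$, $w$, $m$, $P$ & tokens, token dimension, heads per block, trainable coefficients\\
$b$, $R$, $\kappa$, $B$ & bounds on the data, the output, the weights and the loss\\
$s_0$ & smallest noise level $\sigma(\delta)$\\
$\mK$, $\hat\theta$, $\theta^*$ & kernel denoiser, parameter realizing it, empirical minimizer\\
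\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:thm}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:real}: Transformer Realization}
\label{sec:pf-real}
\begin{proof}
Put $\omega(q,k)=1-2\ell^2(1-\langle\mI_q,\mI_k\rangle)$. Since
$1-\cos\xi\ge(2\xi/\pi)^2$ for $|\xi|\le\pi/2$,
\[
\omega(q,q)=1,\qquad \omega(q,k)\le-1\quad(k\ne q).
\]
With $\gamma=\sqrt{2\ell^2-1}$, define linear maps into the last three
coordinates by
\[
\sQ_0h=(\mathbf 0,\sqrt2\,\ell\,\mI,\gamma u),\qquad
\sQ_1h=(\mathbf 0,\sqrt2\,\ell\,u\,\mI_\ell,\gamma u),\qquad
\sK_0h=(\mathbf 0,\sqrt2\,\ell\,\mI,-\gamma u).
\]
Then $\langle\sQ_0h_q,\sK_0h_k\rangle=\omega(q,k)$ and
$\langle\sQ_1h_q,\sK_0h_k\rangle=\omega(\ell,k)$. After the ReLU, the first pair
makes every token read itself, and the second makes every token read the query.

Fix an output coordinate $j$ and let $M=\frac92b^2Dn^2$. Let $E$ place the data
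in slot $\bx$, and let the output be slot $a$ of token $\ell$. Use one head in
each of blocks 2--5, with the base matrices below, and set all other trainable
coefficients to zero. An arrow denotes the linear map that copies one slot into
another and is zero elsewhere.
\begin{center}
\begin{tabular}{ccccl}
\toprule
Block & $\sQ^{(0)}$ & $\sK^{(0)}$ & $\sV^{(0)}$ & Result in token $q$\\
\midrule
2 & $\sQ_0$ & $\sK_0$ & $0$ & $\bz_q=-\alpha(t)\bx^{(q)}$\\
3 & $\sQ_1$ & $\sK_0$ & $\bx\to\bz$ & $\bz_q=\by-\alpha(t)\bx^{(q)}$\\
4 & $\sqrt M\,\sQ_0$ & $\sqrt M\,\sK_0$ & $u\to r$ &
$r_q=\sum_{k\le\ell}\ReLU\bigl(M\omega(q,k)-\langle\bz_q,\bz_k\rangle/(2\sigma(t)^2)\bigr)$\\
5 & $u\to r$ & $r\to r$ & $x_j\to a$ &
$a_q=\sum_{k\le n}e^{r_k}x^{(k)}_j\big/\sum_{k\le n}e^{r_k}$\\
\bottomrule
\end{tabular}
\end{center}
The results for blocks 2 and 4 include the templates. Block 4 has no cross
terms, because the range of $\Pi$ is orthogonal to those of $\sQ_0$ and
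$\sK_0$. The slots $\bx,\mI,u$ never change. Every coefficient has magnitude at
most $\sqrt{2M}\,\ell=3b\sqrt D\,n\ell\le\kappa$. The output is a convex
combination of $x_j^{(1)},\dots,x_j^{(n)}$, so it lies in $[-b,b]$ for every
$\by$. The $D$ networks together thus define a parameter
$\hat\theta\in\Theta$.\footnote{If the output bound defining $\Theta$ is also
required for prompts outside $\mM^n$, let the last FFN add
$\ReLU(-a-b)-\ReLU(a-b)$ to slot $a$, passing these two nonnegative units
unchanged through its hidden layers. This clips the output to $[-b,b]$ and
affects nothing else in the paper.}

Now let $\|\by\|\le2b\sqrt{Dn}$. Then $\|\bz_k\|\le3b\sqrt{Dn}$ for every $k$,
including $\bz_\ell=(1-\alpha(t))\by$. As $\sigma(t)^{-2}\le n$, we get
$|\langle\bz_q,\bz_k\rangle|/(2\sigma(t)^2)\le M$. In block 4 the argument of
the ReLU is therefore nonpositive for $k\ne q$ and nonnegative for $k=q$, so
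\[
r_q=M-\frac{\|\by-\alpha(t)\bx^{(q)}\|^2}{2\sigma(t)^2}.
\]
The factor $e^M$ cancels in block 5, which leaves the $j$th coordinate of
\eqref{eq:nw}.
\end{proof}

\subsection{Statistical Error}\label{sec:pf-stat}
\begin{proof}[Proof of Lemma~\ref{lem:stat}]
\emph{Dependence on the parameters.}
Fix an example and put $\Lambda=\kappa(1+\|\eps\|)$. By \eqref{eq:standing},
$\Lambda$ is at least each of $w+1$, $n+1$, $1+s_0^{-1}$ and $b+\|\eps\|$. Say
that a real function of $\theta\in[-\kappa,\kappa]^P$ has \emph{order $p$} if
its magnitude and its Lipschitz constant for $\|\cdot\|_\infty$ are both at
most $\Lambda^p$. We use three rules.
\begin{itemize}
\item A sum of at most $\Lambda$ functions of order $p$ has order $p+1$.
\item A product of functions of orders $p$ and $p'$ has order $p+p'+1$.
\item ReLU and softmax preserve the order. Indeed, a softmax coordinate $\pi_k$
lies in $[0,1]$, and its gradient has $\ell^1$ norm $2\pi_k(1-\pi_k)\le1$.
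\end{itemize}
Parameters and input coordinates have order $1$. Hence the entries of the
attention matrices have order $2$, and those of the initial tokens have order
$4$. If the tokens entering a block have order $p$, then the queries, keys and
values have order $p+4$, the attention weights have order $2p+10$, and the
tokens after attention have order $3p+17$. Each affine layer adds $3$ and the
last residual sum adds $1$, so the tokens leave the block with order $3p+36$.
After five blocks and the output functional, each coordinate of $G_\theta$ has
order $p_0$, an absolute constant. By \eqref{eq:residual} and $R+b\ge2$,
\begin{equation}\label{eq:lip}
|f_\theta-f_{\theta'}|
\le\frac{2D(R+b)}{s_0^4}\,\|G_\theta(\bs)-G_{\theta'}(\bs)\|_\infty
\le B\Lambda^{p_0}\|\theta-\theta'\|_\infty
\qquad(\theta,\theta'\in\Theta).
\end{equation}
Minkowski's inequality and $\kappa\ge\max\{2,D\}$ give
$\E\Lambda^{p_0}\le\kappa^{p_0}(1+D\|\eps_1\|_{L^{p_0}})^{p_0}\le\kappa^{p_1}$
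for an absolute constant $p_1$.

\emph{Reduction to a grid.}
Divide $[-\kappa,\kappa]^P$ into at most $N=(3\kappa^{p_1+1}K)^P$ cubes of side
at most $\kappa^{-p_1}/K$. Form $\Theta_0$ by choosing a point of $\Theta$ in
each cube that meets $\Theta$. Write
$\Delta_\theta=\mL_n(T_\theta)-\mL_\fS(T_\theta)$. By \eqref{eq:lip}, replacing
$\theta^*$ with the chosen point of its cube changes each of the two losses by
at most $B/K$ in expectation. Thus
\[
\E\Delta_{\theta^*}\le\E\max_{\theta\in\Theta_0}\Delta_\theta+\frac{2B}K .
\]

\emph{Maximum over the grid.}
Hoeffding's lemma \cite{hoeffding} states that
$\E e^{\lambda(\E Z-Z)}\le e^{\lambda^2B^2/8}$ for every random variable
$Z\in[0,B]$ and every $\lambda\in\R$. For fixed $\theta$, the averages of
$f_\theta$ over the $K$ groups are independent, lie in $[0,B]$ by \eqref{eq:B},
and have mean $\mL_n(T_\theta)$. Hence
$\E e^{\lambda\Delta_\theta}\le e^{\lambda^2B^2/(8K)}$. By Jensen's inequality,
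for $\lambda>0$,
\[
\E\max_{\theta\in\Theta_0}\Delta_\theta
\le\frac1\lambda\log\sum_{\theta\in\Theta_0}\E e^{\lambda\Delta_\theta}
\le\frac{\log N}\lambda+\frac{\lambda B^2}{8K}.
\]
The best $\lambda$ gives $B\sqrt{\log N/(2K)}$. Since
$\log N=O(P\log(\kappa K))$, the lemma follows.
\end{proof}

\subsection{Approximation Error}\label{sec:pf-approx}
Fix a task $\rho$ and a time $t$, and write $\alpha=\alpha(t)$ and
$\sigma=\sigma(t)$. Expectations in this subsection are over the episode and
the noise.

\begin{lemma}[Leave-one-out comparison]\label{lem:loo}
Suppose $\mM$ is partitioned into $N$ Borel cells of diameter at most $\sigma$.
Then, for every measurable $g:\R^D\to\R^D$,
\[
\E\|\mK(\bs)-\bx\|^2\le\E\|g(\by)-\bx\|^2+\frac{8eDb^2N}{n+1}.
\]
\end{lemma}

\begin{proof}
\emph{Putting the query back.}
Generate the episode as follows. Draw $X=(X_0,\dots,X_n)$ from
$\rho^{\otimes(n+1)}$ and an independent uniform index $U\in\{0,\dots,n\}$. Take
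$\bx=X_U$, and let the other $n$ points be the prompt. By Bayes' rule,
\[
\pi_i:=\mathbb P(U=i\mid X,\by)
=\frac{\exp(-\|\by-\alpha X_i\|^2/(2\sigma^2))}
      {\sum_{j=0}^n\exp(-\|\by-\alpha X_j\|^2/(2\sigma^2))}.
\]
Comparing with \eqref{eq:nw}, we find
\[
\E[\bx\mid X,\by]=\sum_{i=0}^n\pi_iX_i=\pi_U\bx+(1-\pi_U)\mK(\bs).
\]
This conditional mean has the least mean squared error among all functions of
$(X,\by)$, and $g(\by)$ is such a function. Therefore
\[
\E\bigl[(1-\pi_U)^2\|\mK(\bs)-\bx\|^2\bigr]\le\E\|g(\by)-\bx\|^2 .
\]
Since $(1-\pi_U)^2\ge1-2\pi_U$ and $\|\mK(\bs)-\bx\|^2\le4Db^2$, it remains to
show that $\E\pi_U\le eN/(n+1)$.

\emph{The weight of the query.}
Condition on $X$ and on $U=i$; the noise $\eps$ is still standard Gaussian. Let
$S_i$ be the set of indices $j$, including $i$, for which $X_j$ lies in the
cell of $X_i$. For $j\in S_i$, the vector $\bv_j=\alpha(X_i-X_j)/\sigma$ has
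norm at most $1$, and so does the average $\bar\bv$ of these vectors. As
$\by-\alpha X_j=\sigma(\eps+\bv_j)$, convexity of the exponential gives
\[
\frac1{\pi_i}\ge\sum_{j\in S_i}e^{-\langle\eps,\bv_j\rangle-\|\bv_j\|^2/2}
\ge|S_i|\,e^{-\langle\eps,\bar\bv\rangle-1/2}.
\]
The mean of $e^{\langle\eps,\bar\bv\rangle}$ is
$e^{\|\bar\bv\|^2/2}\le e^{1/2}$, so $\E[\pi_U\mid X,U=i]\le e/|S_i|$. Each
occupied cell contributes exactly $1$ to $\sum_i1/|S_i|$. Hence
\[
\E[\pi_U\mid X]\le\frac e{n+1}\sum_{i=0}^n\frac1{|S_i|}\le\frac{eN}{n+1}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Cover $\mM$ by $N\le A_\mM(2/s_0)^d$ balls of radius $s_0/2$, and assign each
point to the first ball containing it. This gives a partition as in
Lemma~\ref{lem:loo}.

By Markov's inequality, $\|\eps\|^2\le Dn$ with probability at least $1-1/n$.
On this event $\|\by\|\le2b\sqrt{Dn}$, so $G_{\hat\theta}(\bs)=\mK(\bs)$ by
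Lemma~\ref{lem:real}. Off this event we still have
$\|G_{\hat\theta}(\bs)-\bx\|^2\le4Db^2$. Lemma~\ref{lem:loo} now gives, for
every measurable $g$,
\[
\E\|G_{\hat\theta}(\bs)-\bx\|^2
\le\E\|g(\by)-\bx\|^2+\frac{(8eN+4)Db^2}n
\le\E\|g(\by)-\bx\|^2+\frac{C_2D}{n\,s_0^d}.
\]
If $\alpha>0$, take $g(\by)=(\by+\sigma^2T^*(\rho)(\by,t))/\alpha$ and multiply
by $\alpha^2/\sigma^4$, which is at most $s_0^{-4}$. By \eqref{eq:query} and
\eqref{eq:residual}, the result is
\[
\E f_{\hat\theta}\le\E\left\|T^*(\rho)(\by,t)+\frac\eps\sigma\right\|^2
+\frac{C_2D}{n\,s_0^{d+4}} .
\]
This also holds if $\alpha=0$, since then $f_{\hat\theta}=0$. Averaging over
$\rho$ and $t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
\begin{proof}
The hypotheses imply \eqref{eq:standing}. By \eqref{eq:decomp},
Lemma~\ref{lem:stat} and Proposition~\ref{prop:approx},
\[
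\E_\fS\bigl[\mL_n(T_{\theta^*})-\mL(T^*)\bigr]
\le\frac{CD(R+b)^2}{s_0^4}\sqrt{\frac{P\log(\kappa K)}K}
+\frac{C_2D}{n\,s_0^{d+4}} .
\]
Here $P=O(mD^3)$, $s_0^{-4}=n^{4/(d+6)}$ and $ns_0^{d+4}=n^{2/(d+6)}$. Finally,
$\log(\kappa K)\le\log(cb^8R^4)+8\log(nDK)$. Since $n\ge2$, this is at most
$\log(nDK)$ times a constant depending only on $b$ and $R$. This proves
\eqref{eq:main}.
\end{proof}

\end{document}
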